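# A Short Proof of the Shepherd–Vetta Bounds for Demand Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the demand matching problem one seeks a most profitable set of edges whose demands respect the capacity of every node. Assuming that each edge is feasible on its own, Shepherd and Vetta bounded the integrality gap of the natural linear program by 2.764 for simple bipartite graphs and by 3.264 for general graphs. We give a short, self-contained proof, with the constants 2.755 and 3. Both bounds come from polynomial time randomised algorithms that arrange the edges in a list and scan it once. The constants are not records: 3 is due to Parekh, and Singh and Wu obtained 2.709 for simple bipartite graphs. We also show that the bipartite bound fails if parallel edges are allowed.

## 1 Introduction

Many packing problems are well understood when all items have unit size, and become difficult when each item has a demand that must be met in full or not at all. The $b$-matching problem is a basic example. Its natural linear program is exact on bipartite graphs, yet its demand version contains the knapsack problem.

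This demand version was introduced by Shepherd and Vetta [7]. Their main result is that the integrality gap lies between 2.5 and 2.764 for bipartite graphs, and between 3 and 3.264 for general graphs. The upper bounds are attained by randomised algorithms. Their proof modifies a basic optimal solution along augmenting paths and then reduces to a stable set problem on a forest with extra nodes of degree at most two. The stable set is drawn in two stages. A Markov chain first deletes some nodes of the forest, and then a random colour class is taken from each remaining tree. The analysis enumerates the labellings of paths on three and four nodes, checks paths on up to sixteen nodes computationally, and bounds longer paths separately.

Both constants have since been improved. Parekh [6] showed by iterative packing that the general gap is exactly 3. He gives a short existence proof and, with further work, a polynomial time algorithm. Singh and Wu [8] studied the fractional chromatic number of the auxiliary graphs above, and placed the gap for simple bipartite graphs between 2.699 and 2.709. We do not recover their bounds. More recently, Ahmadian and Friggstad [1] and Pan and Goemans [5] have applied iterative relaxation to variants of the problem, and Goemans and Pan [4] have obtained better approximation ratios from a stronger linear program.

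Our aim is a simple proof of the bounds in [7]. The main observation is that the second stage of their random process can be dropped. Run at a higher density, their Markov chain already produces a good enough stable set, and the probability that matters then has a closed form. One two-term recurrence replaces the case analysis, the computation and the estimate for long paths. A second simplification is to record the *order* in which edges are rounded. This order supplies the forest and its roots directly, so we need no edge colouring and no description of basic solutions.

The other ingredients are borrowed, although everything we use is proved below. Our first phase is a form of the augmenting paths procedure of [7]. The counting argument showing that it ends with odd cycles appears in [5, Lemma 3.1], and the idea of scanning the rounded edges in order has a precedent in [1, Lemma 13]. For general graphs we follow Parekh [6] in inserting edges into a random solution with probability $1/3$. Adjusting a coin so that an edge is taken with exactly a prescribed probability is a standard device of online contention resolution; see, for example, [3]. We know the manuscript [8] only from its abstract and from the accounts in [1, 4, 5], so we cannot compare its argument with ours step by step.

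### 1.1 The Demand Matching Problem

Let $G=(V,E)$ be a loopless graph. Each node $v$ has an integer capacity $b_v$, and each edge $e$ has a positive integer demand $d_e$ and a rational profit $p_e\ge 0$. We write $\delta(v)$ for the set of edges at $v$, and $y(S)=\sum_{e\in S}y_e$ for a vector $y$ and an edge set $S$. A set $M\subseteq E$ is a *demand matching* if $d(M\cap\delta(v))\le b_v$ for every node $v$. The objective is to maximise $p(M)$.

As in [7], **we assume throughout that every edge is feasible on its own**, that is, $d_{uv}\le\min(b_u,b_v)$ for each edge $uv$. Our algorithms may toss coins of any rational bias.

### 1.2 An Overview of the Paper

Section 2 states the linear program and gives the lower bounds. It also shows that the bipartite bound of [7] must be read as a statement about simple graphs. Section 3 proves the upper bounds. In Section 3.1 an optimal fractional solution is turned into a list of edges. In Section 3.2 one scan of this list gives the factor 2.755 for simple bipartite graphs. In Section 3.3 a similar scan gives the factor 3 for all graphs, with parallel edges allowed. These two results imply Theorems 6 and 7 of [7].

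## 2 A Linear Programming Relaxation

Let $\pi_e=p_e/d_e$ be the marginal profit of $e$. The natural relaxation is

$$
\mathrm{LP}=\max\{\,\pi\cdot x \;:\; x(\delta(v))\le b_v \ \ \forall v\in V,\quad 0\le x\le d\,\}. \tag{1}
$$

The *integrality gap* of a class of graphs is the supremum, over instances on those graphs, of the ratio of LP to the maximum profit of a demand matching.

### 2.1 Lower Bounds on the Integrality Gap

All profits in these examples equal 1, and $k\ge2$ is an integer that tends to infinity.

For general graphs we use the triangle from [7]. Give each edge demand $k$ and each node capacity $2k-1$. A demand matching has at most one edge, whereas $x_e=k-1$ is feasible and has value $3-3/k$. So the gap is at least 3.

For bipartite graphs, let $n\in\{2,4\}$. Take nodes $v_1,\dots,v_{n+1}$, where $v_i$ has capacity $k^i$. For $1\le i\le n$ add an edge $e_i=v_iv_{i+1}$ of demand $k^i$, and add one more edge $e_0=v_1v_n$ of demand 1. The graph is bipartite because $n$ is even.

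For $i\ge1$ the edge $e_i$ fills the node $v_i$. Hence no demand matching contains two cyclically consecutive edges of $e_0,e_1,\dots,e_n$, and the integral optimum is at most $n/2$. On the other hand, the total demand at $v_i$ is at most $k^i+2k^{i-1}$, so $x=\frac{k}{k+2}\,d$ is feasible. Its value tends to $n+1$.

For $n=4$ the graph is simple, and we recover the lower bound $5/2$ of [7]. For $n=2$ the edges $e_0$ and $e_1$ are parallel, and the ratio tends to 3. Thus the bound 2.764 is false for bipartite multigraphs, although it is listed for them in [4, Table 1]. The proof in [7] uses simplicity implicitly, when it asserts that the two bronze neighbours of a copper node are not adjacent.

## 3 Linear Programming based Algorithms

### 3.1 Transforming a Fractional Demand Matching: The Listing Procedure

Start with an optimal solution $x$ of (1), an empty list $L$, and $F=E$. Call the edges of $F$ *open*, and call a node *busy* if it meets at least two open edges. As long as there is a non-zero vector $z$, supported on $F$, with $z(\delta(v))=0$ at every busy node $v$, perform the following step.

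> Choose the sign of $z$ so that $\pi\cdot z\ge0$. Replace $x$ by $x+\epsilon z$, where $\epsilon\ge0$ is as large as possible subject to $0\le x+\epsilon z\le d$. Some open edge $e$ now has $x_e\in\{0,d_e\}$. *Close* one such edge, that is, remove it from $F$. If $x_e=d_e$, put $e$ at the **front** of $L$.

There are at most $|E|$ steps. Gaussian elimination finds an integral $z$ of polynomial size whenever a suitable vector exists, and each step multiplies a common denominator of $x$ by one entry of $z$. So the procedure runs in polynomial time.

**Lemma 1.** *When the procedure stops, the following hold.*

1. *$F$ is a union of node-disjoint odd cycles. In particular, $F=\emptyset$ if $G$ is bipartite.*
2. *$p(L)+\sum_{e\in F}\pi_ex_e\ge \mathrm{LP}$.*
3. *At every node $v$, the edges of $L\cap\delta(v)$ other than the first have total demand at most $b_v$.*
4. *At every node $v$ met by $F$, we have $d(L\cap\delta(v))+x(F\cap\delta(v))\le b_v$.*

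*Proof.* Let $w$ be the final number of busy nodes. The $w$ equations for $z$ have no non-zero solution, so $|F|\le w$. The degrees in $F$ sum to $2|F|$, and the busy nodes contribute at least $2w$ to this sum. Hence every node meets either zero or two open edges, and $F$ is a union of node-disjoint cycles. None is even, since alternating $\pm1$ around it would give a vector $z$. This proves part 1.

Part 2 holds because $\pi\cdot x$ never decreases and closed edges keep their values.

A node $v$ that is busy at the start of a step has been busy throughout. So $x(\delta(v))$ still has its initial value after that step, and this value is at most $b_v$. Part 4 follows. For part 3, we may assume that $L$ has at least two edges at $v$. Consider the step that closed the second of them in list order. The first was still open, so $v$ was busy at the start of that step. After it, every edge $e\in L\cap\delta(v)$ other than the first had $x_e=d_e$, and $x(\delta(v))\le b_v$. □

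### 3.2 A Randomised Algorithm for Bipartite Graphs

Let $G$ be simple and bipartite. Then $F=\emptyset$ and $p(L)\ge\mathrm{LP}$. Put

$$
q=\frac{200}{351},\qquad \alpha=\frac{q}{1+q}=\frac1{2.755}.
$$

We use only the relations

$$
(1+q)(1-\alpha)=1,\qquad q(1-\alpha)=\alpha,\qquad q+q^2+q^4\le1 .
$$

The last holds because its three terms are less than $0.56981$, $0.32469$ and $0.10543$.

The first edge of $L$ at a node $v$ is said to *lead* $v$. An edge that leads at least one of its ends is a *leader*.

We build a set $M$ by scanning $L$ from the front. A node becomes *blocked* when the edge that leads it is selected. An edge is *available* if neither of its ends is blocked when the scan reaches it. Using a fresh coin each time, we select an available edge with probability

- $\alpha$ if it leads both of its ends,
- $q$ if it leads exactly one of its ends,
- $1$ if it leads neither.

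The set $M$ of selected edges is a demand matching. Indeed, a blocked node meets exactly one edge of $M$, and every other node is covered by part 3 of Lemma 1.

Call a leader a *root* if it leads both of its ends. Any other leader has one end that it does not lead, and its *parent* is the edge that leads this end. Parents precede their children in $L$, so we obtain a rooted forest $T$ whose nodes are the leaders. A root is always available. Any other leader is available exactly when its parent was not selected.

**Lemma 2.** *Every leader is selected with probability $\alpha$. If two leaders $e$ and $f$ are at distance $k\in\{0,1,2,\dots,\infty\}$ in $T$, then*

$$
\Pr(e,f\notin M)=(1-\alpha)^2\bigl(1-(-q)^{k+1}\bigr),
$$

*where the power is read as $0$ when $k=\infty$.*

*Proof.* The first claim follows by induction along $L$, since $q(1-\alpha)=\alpha$. It gives the case $k=0$ of the second claim.

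For the remaining cases, use induction on the sum of the positions of $e$ and $f$ in $L$. Suppose that $e$ comes after $f$, so that $f$ is not a descendant of $e$. If $e$ is a root, then $k=\infty$, and the formula holds because the selection of $e$ is independent of all earlier choices. Otherwise the parent $e'$ of $e$ is at distance $k-1$ from $f$, where $\infty-1=\infty$. The coin of $e$ is independent of the choices for $e'$ and $f$, so

$$
\begin{aligned}
\Pr(e,f\notin M)&=\Pr(f\notin M)-q\,\Pr(e',f\notin M)\\
&=(1-\alpha)^2\Bigl(1+q-q\bigl(1-(-q)^{k}\bigr)\Bigr)\\
&=(1-\alpha)^2\bigl(1-(-q)^{k+1}\bigr). \qquad\square
\end{aligned}
$$

**Theorem 1.** *For simple bipartite graphs in which every edge is feasible on its own, a polynomial time randomised algorithm finds a demand matching of expected profit at least $\mathrm{LP}/2.755$.*

*Proof.* It suffices to show that every edge of $L$ is selected with probability at least $\alpha$. Lemma 2 gives this for leaders.

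Let $uv\in L$ be any other edge, and let $e=uu'$ and $f=vv'$ be the edges that lead $u$ and $v$. Then $uv$ is selected exactly when $e,f\notin M$. Since $G$ is simple, $u'\ne v$ and $v'\ne u$. Since $G$ has no triangle, $u'\neq v'$. So $e$ and $f$ have no common end. A parent and its child do have a common end, so the distance $k$ between $e$ and $f$ in $T$ is at least 2. Hence $(-q)^{k+1}\le q^4$, and Lemma 2 gives

$$
\Pr(uv\in M)\;\ge\;(1-\alpha)^2(1-q^4)\;\ge\;(1-\alpha)^2\,q(1+q)\;=\;\alpha. \qquad\square
$$

### 3.3 Non-bipartite Graphs

In a general graph we must also round the odd cycles of $F$. We now aim only for probability $1/3$, so a union bound can take the place of Lemma 2.

**Theorem 2.** *For graphs in which every edge is feasible on its own, with parallel edges allowed, a polynomial time randomised algorithm finds a demand matching of expected profit at least $\mathrm{LP}/3$.*

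*Proof.* Split $F$ into three matchings and choose one uniformly at random. Keep each of its edges $e$ with probability $x_e/d_e$. The result is a matching $N$ with $\Pr(e\in N)=x_e/(3d_e)$ for all $e\in F$.

For a node $v$ met by $F$, put $r_v=x(F\cap\delta(v))$, and declare $v$ *blocked* if $d(N\cap\delta(v))>r_v$. The expectation of $d(N\cap\delta(v))$ is $r_v/3$, so by Markov's inequality $v$ is blocked with probability at most $1/3$. These nodes are not led by any edge. Every other node is led by its first edge in $L$, if it has one, and becomes blocked when that edge is selected.

Start with $M=N$ and scan $L$, with leaders and availability defined as before. Select every available edge that is not a leader. Select an available leader $e$ with probability $1/(3a_e)$, where $a_e$ is the probability that $e$ is available.

By induction along $L$, this rule is well defined and selects every leader with probability exactly $1/3$. Indeed, an end led by $e$ cannot be blocked before $e$ is reached, and the other end is blocked with probability at most $1/3$. So $a_e\ge2/3$. The value $a_e$ is also easy to compute. It is 1 if $e$ leads both ends, and $2/3$ if the other end is led by an earlier edge. If the other end $u$ is met by $F$, then $1-a_e$ is the sum of $x_f/(3d_f)$ over the edges $f\in F\cap\delta(u)$ with $d_f>r_u$.

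Thus every node is blocked with probability at most $1/3$. An edge of $L$ that is not a leader is therefore selected with probability at least $1-\frac13-\frac13=\frac13$. By part 2 of Lemma 1,

$$
\mathbb E\,[p(M)]\;\ge\;\frac13\,p(L)+\frac13\sum_{e\in F}\pi_ex_e\;\ge\;\frac{\mathrm{LP}}3 .
$$

Finally, $M$ is a demand matching. A blocked node meets exactly one edge of $M$. An unblocked node $v$ met by $F$ carries demand at most $r_v+d(L\cap\delta(v))$, which is at most $b_v$ by part 4 of Lemma 1. Every remaining node is covered by part 3. □

Combining the two theorems with the examples of Section 2.1 gives the bounds of [7], with smaller upper constants.

**Corollary 1.** *Assume that every edge is feasible on its own. The integrality gap of (1) is at least $2.5$ and at most $2.755$ for simple bipartite graphs. It equals $3$ for general graphs, and also for bipartite multigraphs.*
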